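# A Short Proof of the Optimality Conditions for Sensor Placement in 2D and 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the necessary and sufficient conditions of Zhao, Chen and Lee for optimal placement of bearing-only, range-only and received-signal-strength sensors. After the largest sensor weights are truncated, the gap between the objective function and its lower bound becomes a sum of squares. This one identity yields the bound and all cases of equality, regular and irregular. A short induction shows that the bound is attained. The proof is self-contained, holds in every dimension, and uses no eigenvalues, majorization or calculus.

## I. Introduction

The accuracy with which a target can be localized depends on the directions from which it is observed. Zhao, Chen and Lee [1] reduced the choice of these directions, for three sensor types, to minimizing a frame potential with prescribed norms. Their main result is the pair of theorems on regular and irregular optimal placements in [1, Section IV], which give the minimum and all minimizers. Their proof takes two facts from Casazza, Fickus, Kovačević, Leon and Tremain [2]: the structure of the minimizers and the existence of tight frames with prescribed norms.

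These facts have been proved in two ways. The first is variational [2], [3]. At a minimizer, every vector is an eigenvector of the frame operator. The vectors are grouped by eigenvalue, a second-order perturbation excludes linear dependence in all groups but the lowest, and the groups are then matched with the norms. Ambrus [4] shortened this argument for equal norms.

The second way is majorization, used by Viswanath and Anantharam [5] for CDMA sequences and by Massey and Ruiz [6] for frames; a short version appears in [7, Section 4.1]. The Schur–Horn theorem describes the feasible spectra, and a water-filling spectrum is shown to be majorized by all of them. Strict convexity then fixes the spectrum of a minimizer, and a further step recovers the geometry. Attainment rests on Horn's theorem, which has a short proof by plane rotations and an induction preserving majorization [8], [9].

The proof below avoids spectra altogether. The analysis of minimizers is replaced by identity (6), which comes from expanding two Frobenius norms. Horn's theorem is replaced by an induction that adds two numbers at each step. The earlier methods also treat local minimizers [2] and other convex potentials [6]. Those results are not part of the theorems in question and are not reproved here.

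Several ingredients are known. The irregularity and the level $\mu$ come from [2], [5]. Lemma II.3 is the finite Carpenter's theorem of Kadison [10], a special case of Horn's theorem. Its proof here combines two familiar operations: giving several sensors one bearing, and passing to an orthogonal complement. They are used separately for special cases in [1, Section V], and complements also serve as reductions in [11], [12]. Truncating weights and combining them in pairs have counterparts in unequal-probability sampling [13]. The contribution is identity (6) and the resulting proof, which we have not seen elsewhere.

Section II proves two lemmas, and Section III states the placement problem. Section IV proves the main theorem. Section V records its consequences, and Section VI concludes.

## II. Preliminaries to Frame Theory

All matrices are real, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A *projection* is a matrix $P$ with $P=P^T=P^2$. Vectors $\varphi_i$ in a subspace form a *tight frame* for it if $\sum_i\varphi_i\varphi_i^T$ is a positive multiple of the projection onto that subspace. Throughout, $1\le d\le n$ and $c_1\ge\dots\ge c_n>0$.

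**Definition II.1 (Irregularity [2]).** The irregularity $k_0$ of $\{c_i\}_{i=1}^n$ with respect to $d$ is the least $k\in\{0,\dots,d-1\}$ such that
$$
(d-k)\,c_{k+1}^2\le\sum_{i>k}c_i^2. \tag{1}
$$
The sequence is *regular* if $k_0=0$ and *irregular* otherwise.

The value $k=d-1$ satisfies (1), so $k_0$ is well defined. Define the *level* and the *truncated weights* by
$$
\mu=\frac{1}{d-k_0}\sum_{i>k_0}c_i^2,\qquad a_i=\min\{c_i^2,\mu\}. \tag{2}
$$

**Lemma II.2.** *We have $c_i^2>\mu$ if and only if $i\le k_0$. Moreover, $\sum_{i=1}^n a_i=d\mu$.*

*Proof.* Inequality (1) at $k=k_0$ says that $c_{k_0+1}^2\le\mu$. If $k_0\ge1$, its failure at $k=k_0-1$ says that
$$
(d-k_0+1)c_{k_0}^2>c_{k_0}^2+(d-k_0)\mu,
$$
that is, $c_{k_0}^2>\mu$. The first claim follows by monotonicity. Hence $\sum_i a_i=k_0\mu+(d-k_0)\mu=d\mu$. ∎

The next lemma will supply an optimal placement.

**Lemma II.3.** *If $t_1,\dots,t_n\in[0,1]$ have an integer sum, then some $n\times n$ projection has diagonal $(t_1,\dots,t_n)$.*

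*Proof.* We use induction on $n$. If $n=1$, then $t_1\in\{0,1\}$ and $P=[t_1]$ works.

Let $n\ge2$. The numbers $1-t_i$ also satisfy the hypothesis, and $I_n-P$ is a projection whenever $P$ is. Replacing every $t_i$ by $1-t_i$ if necessary, we may therefore assume that $s=t_{n-1}+t_n\le1$.

By induction, some projection $Q$ has diagonal $(t_1,\dots,t_{n-2},s)$. Choose a unit vector $u\in\mathbb R^2$ with $su_1^2=t_{n-1}$ and $su_2^2=t_n$, and put
$$
V=\begin{bmatrix}I_{n-2}&0\\0&u\end{bmatrix}\in\mathbb R^{n\times(n-1)},\qquad P=VQV^T. \tag{3}
$$
Since $V^TV=I_{n-1}$, the matrix $P$ is a projection. Its diagonal is $(t_1,\dots,t_{n-2},su_1^2,su_2^2)$, as required. ∎

## III. Problem Formulation

We recall the model of [1]. Sensor $i$ has position $r_i\in\mathbb R^d$ relative to the target, bearing $g_i=r_i/\|r_i\|$, and noise level $\sigma_i$. Its coefficient is $c_i=1/\sigma_i$ for a range-only sensor, and $c_i=1/(\sigma_i\|r_i\|)$ for a bearing-only or received-signal-strength (RSS) sensor. The coefficients are fixed and indexed in non-increasing order. A *placement* is a family of unit vectors $\{g_i\}_{i=1}^n$. Write
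$$
G=\sum_{i=1}^n c_i^2g_ig_i^T.
$$

The Fisher information matrix is $F=G$ for range-only or RSS sensors, and $F=(\operatorname{tr}G)I_d-G$ for bearing-only sensors. The criterion of [1] is $\|F-\bar\lambda I_d\|^2$, where $\bar\lambda=\operatorname{tr}F/d$. In each case $F-\bar\lambda I_d=\pm\big(G-\frac{\operatorname{tr}G}{d}I_d\big)$, so
$$
\|F-\bar\lambda I_d\|^2=\|G\|^2-\frac1d\Big(\sum_{i=1}^n c_i^2\Big)^2.
$$
All three sensor types thus lead to the same problem.

**Problem III.1.** Find the minimum of $\|G\|^2$ over all placements, and all placements attaining it. These placements are called *optimal*.

## IV. Necessary and Sufficient Conditions for Optimal Placement

The following theorem contains the regular and irregular theorems of [1], which are stated there for $d=2,3$.

**Theorem IV.1 (Optimal placement).** *Every placement satisfies*
$$
\|G\|^2\ge\beta:=\sum_{i\le k_0}c_i^4+\frac1{d-k_0}\Big(\sum_{i>k_0}c_i^2\Big)^2, \tag{4}
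$$
*and some placement attains this bound. Equality holds if and only if both of the following hold:*

*(a) each $g_i$ with $i\le k_0$ is orthogonal to every $g_j$ with $j\ne i$;*

*(b) with $\Pi$ the projection onto $\{g_1,\dots,g_{k_0}\}^\perp$,*
$$
\sum_{i>k_0}c_i^2g_ig_i^T=\mu\,\Pi. \tag{5}
$$

*Proof.* **Lower bound.** Let $H=\sum_i a_ig_ig_i^T$. By Lemma II.2, $\operatorname{tr}H=d\mu$, so
$$
\|H\|^2=d\mu^2+\|H-\mu I_d\|^2.
$$
Since $\operatorname{tr}(g_ig_i^Tg_jg_j^T)=(g_i^Tg_j)^2$, we also have
$$
\|G\|^2-\|H\|^2=\sum_{i,j}(c_i^2c_j^2-a_ia_j)(g_i^Tg_j)^2.
$$
The terms with $i=j$ sum to $\sum_{i\le k_0}(c_i^4-\mu^2)=\beta-d\mu^2$. Adding the two equations gives
$$
\boxed{\;\|G\|^2-\beta=\|H-\mu I_d\|^2+\sum_{i\ne j}(c_i^2c_j^2-a_ia_j)(g_i^Tg_j)^2.\;} \tag{6}
$$
Every term on the right is nonnegative because $0<a_i\le c_i^2$. This proves (4).

**Equality.** By Lemma II.2, the coefficient $c_i^2c_j^2-a_ia_j$ is positive exactly when $i\le k_0$ or $j\le k_0$. Hence the right side of (6) vanishes if and only if (a) holds and $H=\mu I_d$. Under (a),
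$$
H=\mu(I_d-\Pi)+\sum_{i>k_0}c_i^2g_ig_i^T,
$$
so $H=\mu I_d$ is the same as (b).

**Attainment.** The numbers $t_i=a_i/\mu$ lie in $(0,1]$ and sum to $d$. By Lemma II.3 they form the diagonal of a projection $P$, whose rank is $\operatorname{tr}P=d$. Let the rows of $\Phi=[\varphi_1,\dots,\varphi_n]\in\mathbb R^{d\times n}$ be an orthonormal basis of the range of $P$. Then $\Phi^T\Phi=P$, so each $g_i=\varphi_i/\sqrt{t_i}$ is a unit vector, and $H=\mu\Phi\Phi^T=\mu I_d$. For $i\le k_0$ we have $a_i=\mu$, and therefore
$$
\mu=g_i^THg_i=\mu+\sum_{j\ne i}a_j(g_i^Tg_j)^2. \tag{7}
$$
This forces (a), so the right side of (6) vanishes. ∎

The two theorems of [1] are read off as follows.

(i) *Regular optimal placement.* If $k_0=0$, condition (a) is empty and $\Pi=I_d$. The minimum is $\frac1d(\sum_i c_i^2)^2$, and it is attained exactly when
$$
\sum_{i=1}^n c_i^2g_ig_i^T=\frac1d\sum_{i=1}^n c_i^2\,I_d.
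$$

(ii) *Irregular optimal placement.* If $k_0\ge1$, condition (a) says that $g_1,\dots,g_{k_0}$ are orthonormal and the other bearings lie in their orthogonal complement. By (1), the sequence $\{c_i\}_{i>k_0}$ is regular with respect to $d-k_0$. Condition (b) then says that the other bearings form a regular optimal placement in that complement.

## V. Analytical Properties of Optimal Placements

### A. A Single Optimality Equation

Truncation removes the distinction between the regular and irregular cases: a placement is optimal exactly when $\{\sqrt{a_i}\,g_i\}_{i=1}^n$ is a tight frame for $\mathbb R^d$.

**Proposition V.1.** *A placement is optimal if and only if*
$$
\sum_{i=1}^n\min\{c_i^2,\mu\}\,g_ig_i^T=\mu I_d. \tag{8}
$$

*Proof.* Necessity follows from (6). Conversely, (8) implies (a) by (7), and then the right side of (6) vanishes. ∎

The case $n=d$, treated separately in [1], follows at once. Here $d$ numbers $a_i\le\mu$ sum to $d\mu$, so all of them equal $\mu$. By (8), the optimal placements are exactly the orthonormal bases, and the minimum is $\sum_i c_i^4$.

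### B. Explicit Construction

The attainment argument is a finite procedure for all $n$ and $d$.

**Algorithm 1.** Construction of an optimal placement.

1. Compute $k_0$, $\mu$ and $t_i=a_i/\mu$ from (1) and (2).
2. While the list $t$ has at least two entries, do the following. If the last two entries sum to more than $1$, replace every entry $x$ by $1-x$. Then replace the last two entries by their sum.
3. Regard the remaining entry as a $1\times1$ projection and reverse the steps. Undo each addition by (3) and each complementation by $P\mapsto I-P$.
4. Take an orthonormal basis of the range of $P$ as the rows of $\Phi$, and normalize the columns of $\Phi$.

**Example V.2.** Let $d=3$ and $(c_1^2,\dots,c_4^2)=(10,2,2,2)$. Then $k_0=1$, $\mu=3$ and $\beta=118$. Step 2 makes one complementation and three additions:
$$
\left(1,\tfrac23,\tfrac23,\tfrac23\right)\to\left(0,\tfrac13,\tfrac13,\tfrac13\right)\to\left(0,\tfrac13,\tfrac23\right)\to(0,1)\to(1).
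$$
Step 3 gives $P=I_4-vv^T$ with $v=[0,1,1,1]^T/\sqrt3$. In Step 4, the rows $[1,0,0,0]$, $[0,2,-1,-1]/\sqrt6$ and $[0,0,1,-1]/\sqrt2$ give
$$
g_1=[1,0,0]^T,\qquad g_2=[0,1,0]^T,\qquad g_{3,4}=\left[0,-\tfrac12,\pm\tfrac{\sqrt3}2\right]^T.
$$
Thus $G=\operatorname{diag}(10,3,3)$ and $\|G\|^2=118$.

## VI. Conclusions

The optimality conditions of [1] follow from one sum-of-squares identity, and the existence of optimal placements follows from a short induction on projections. The argument treats regular and irregular coefficients together and constructs an optimal placement in every dimension.
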